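\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{theoremA}{Theorem A}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\bU}{\mathbf U}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bP}{\mathbf P}
\newcommand{\bG}{\mathbf G}
\newcommand{\bD}{\mathbf D}
\newcommand{\bE}{\mathbf E}
\newcommand{\std}{\stackrel{\rm d}{\to}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\begin{center}
\large\bf On the functional Mahalanobis distance without moment conditions
\end{center}
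\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\footnotesize
Berrendero, Bueno-Larraz and Cuevas defined a regularized Mahalanobis distance for functional data. Assuming $\E\|X\|^2<\infty$, they proved that its sample version is strongly consistent and that the rescaled squared distance between the sample mean and the true mean has a weighted chi-square limit. We find the exact range of validity of both results. Consistency requires no moment at all: the distance extends to every distribution on a separable Hilbert space, and the unmodified estimator converges to it for every stationary ergodic sample. For independent data, the chi-square limit holds if and only if the centre is the mean, the directions orthogonal to those of finite variance carry a finite-dimensional vector in the generalized domain of attraction of the normal law, and the remaining component $V$ has a Hilbert--Schmidt covariance and satisfies $t^2\PP(\|V\|>t)\to0$. This includes processes for which the central limit theorem fails. When all linear functionals of the process have finite variance, we also determine every possible limit law.
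\end{abstract}

\section{Introduction}

\noindent\textit{The functional Mahalanobis distance and its estimation}

Let $X$ be a random element of a real separable Hilbert space $\HH\neq\{0\}$, such as $L^2[0,1]$. If $\E\|X\|^2<\infty$, then $X$ has a mean $m$ and a covariance operator $\K$ with summable eigenvalues $\lambda_j$. Berrendero, Bueno-Larraz and Cuevas (2018) proposed to measure how far a curve $x$ lies from $m$ by
\begin{equation}\label{eq:M}
M_\alpha(x,m)=\|\K^{1/2}(\K+\alpha\I)^{-1}(x-m)\|,\qquad\alpha>0.
\end{equation}
Given a sample $X_1,\dots,X_n$ with mean $\bar X$, let $\widehat M_{\alpha,n}$ be the same expression with $\K$ replaced by $\widehat\K=n^{-1}\sum_i(X_i-\bar X)\otimes(X_i-\bar X)$. The main asymptotic results of that paper (Theorem 2 with its corollary, and Theorem 3) say that, for independent copies of $X$,
\begin{gather}
\widehat M_{\alpha,n}(x,\bar X)\to M_\alpha(x,m)\quad\text{a.s.},\label{eq:old1}\\
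T_n:=n\,\widehat M_{\alpha,n}(\bar X,m)^2\std\sum_j\frac{\lambda_j^2}{(\lambda_j+\alpha)^2}Y_j.\label{eq:old2}
\end{gather}
Here and below the $Y_j$ are independent $\chi_1^2$ variables.

\medskip
\noindent\textit{On the difficulties of dropping the second moment}

The proofs of \eqref{eq:old1} and \eqref{eq:old2} use the convergence of $\widehat\K$ in operator norm and the central limit theorem in $\HH$. Both can fail for heavy-tailed curves, and $m$ and $\K$ need not even exist. Yet the distance is self-normalized, and the series in \eqref{eq:old2} converges as soon as $\sum_j\lambda_j^2<\infty$. It is therefore natural to ask which assumptions are really needed.

Necessary conditions are the delicate part. In one dimension a very large observation is absorbed by the sample variance. In infinite dimension it may instead point in a new direction and contribute to $T_n$ by itself. The two effects can coexist, and without symmetry one has to rule out that they cancel.

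\medskip
\noindent\textit{The results and their organization}

Section \ref{sec:def} extends \eqref{eq:M} to all distributions and reviews earlier work. Section \ref{sec:cons} proves \eqref{eq:old1} with no moment condition and for ergodic data (Theorem \ref{th:cons}). Section \ref{sec:prop} studies the structure of $T_n$. Section \ref{sec:lim} gives necessary and sufficient conditions for the weighted chi-square limit (Theorem \ref{th:iff}) and, for processes with a bounded covariance operator, the list of all limit laws (Theorem \ref{th:all}). Confidence regions and examples appear in Section \ref{sec:appl}.

\section{The Mahalanobis distance for an arbitrary distribution}\label{sec:def}

Let $P$ be the law of $X$, about which nothing is now assumed.

\subsection{The covariance form}

Put $\D=\{f\in\HH:\E\langle X,f\rangle^2<\infty\}$ and, for $f\in\D$,
\[
\mu(f)=\E\langle X,f\rangle,\qquad q(f)={\rm Var}\langle X,f\rangle.
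\]
Set $q=\infty$ outside $\D$. If $\PP(\|X\|\le r)\ge1/2$, restricting the integral that defines $q(f)$ to this event gives
\begin{equation}\label{eq:mean}
|\mu(f)|\le r\|f\|+\sqrt{2q(f)},\qquad f\in\D.
\end{equation}
For an independent copy $\tilde X$ we have $q(f)=\frac12\E\langle X-\tilde X,f\rangle^2$, so $q$ is lower semicontinuous by Fatou's lemma. Thus $q$ is a closed form, that is, $\D$ is a Hilbert space for the graph norm $(q(f)+\|f\|^2)^{1/2}$. It is separable, since it embeds isometrically in $L^2(P)\times\HH$.

Let $\HH_0$ be the closure of $\D$ in $\HH$, and let $\HH_\infty=\HH_0^\perp$. By the representation theorem for closed forms (Kato, 1980, Section VI.2), there is a unique self-adjoint operator $\K\ge0$ in $\HH_0$, possibly unbounded, such that $\K^{1/2}$ has domain $\D$ and $q(f)=\|\K^{1/2}f\|^2$. We write $\mathcal R_\alpha$ for the operator equal to $(\K+\alpha\I)^{-1}$ on $\HH_0$ and to zero on $\HH_\infty$. Equivalently, $\mathcal R_\alpha x$ minimizes $q(f)+\alpha\|f\|^2-2\langle x,f\rangle$.

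\subsection{The extended definition}

By \eqref{eq:mean}, $\mu$ is continuous for the graph norm. Hence
\begin{equation}\label{eq:J}
J(f)=q(f)+\alpha\|f\|^2-2\big(\mu(f)-\langle x,f\rangle\big)
\end{equation}
has a unique minimizer $f_{x,\alpha}$ in $\D$. We define
\[
M_\alpha(x,P)=q(f_{x,\alpha})^{1/2}.
\]
This number is always finite. If $\E\|X\|^2<\infty$, then $f_{x,\alpha}=(\K+\alpha\I)^{-1}(m-x)$ and we recover \eqref{eq:M}. In particular, $\widehat M_{\alpha,n}(x,\bar X)=M_\alpha(x,P_n)$ when $P_n$ is the empirical distribution.

\subsection{Some previous results}

The closest work on consistency is Zozoulenko, Cass and Gonon (2024). They extend \eqref{eq:old1} to separable Hilbert spaces and non-injective covariances and they discuss its speed, always for laws with a finite second moment. Our proof is variational. It follows the familiar pattern of epi-convergence and of convergence of quadratic forms; see King and Wets (1991) and Mosco (1994).

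Exact conditions for a chi-square limit are known in finite dimension. Gin\'e, G\"otze and Mason (1997) found them for Student's statistic. For Hotelling's statistic, sufficiency goes back to Sepanski (1994) and Vu, Maller and Klass (1996). Necessity was proved by Gin\'e and G\"otze (2004) under symmetry and by Wang and Zhou (2026) in general. We use this characterization as an ingredient (Theorem A below). It corresponds to the case $\HH=\HH_\infty$, $\dim\HH<\infty$, of Theorem \ref{th:iff}. We know of no earlier result on \eqref{eq:old2} in infinite dimension that goes beyond the second moment or gives necessary conditions.

Two further ideas have precedents. Koltchinskii and Gin\'e (2000) removed the diagonal of a Gram matrix in order to work under a Hilbert--Schmidt assumption, as we do in Lemma \ref{le:gram}. The tail condition $t^2\PP(\|X\|>t)\to0$ occurs in the central limit theorem of Pisier and Zinn (1978) for $L^p$, $p>2$.

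\section{Consistency without moments}\label{sec:cons}

We begin with a deterministic continuity property. A subscript $n$ marks the objects associated with a law $P_n$.

\begin{proposition}\label{pr:cont}
Suppose that $P_n\to P$ weakly and that $q_n(g)\to q(g)$ for all $g$ in a set $\D_0$ that is dense in $\D$ for the graph norm. Let $x_n\to x$ and $\alpha_n\to\alpha>0$, and let $f_n$ minimize the functional $J_n$ given by \eqref{eq:J} for $(P_n,x_n,\alpha_n)$. Then $\|f_n-f_{x,\alpha}\|\to0$ and $q_n(f_n)\to q(f_{x,\alpha})$. Moreover, $\mathcal R_{\alpha,n}x\to\mathcal R_\alpha x$ for every $x$.
\end{proposition}

\begin{proof}
By tightness, \eqref{eq:mean} holds for all $P_n$ with the same $r$. We claim that, if $g_n\to g$ weakly in $\HH$ and $q_n(g_n)$ is bounded, then
\begin{equation}\label{eq:lsc}
g\in\D,\qquad\mu_n(g_n)\to\mu(g),\qquad q(g)\le\liminf q_n(g_n).
\end{equation}
Indeed, $\langle z_n,g_n\rangle\to\langle z,g\rangle$ whenever $\|z_n-z\|\to0$. By the extended continuous mapping theorem, the law of $\langle\cdot,g_n\rangle$ under $P_n$ converges weakly to that of $\langle X,g\rangle$. By \eqref{eq:mean}, these laws have bounded second moments. So their means converge and their variances are lower semicontinuous, which is \eqref{eq:lsc}.

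From $J_n(f_n)\le J_n(0)=0$ and \eqref{eq:mean} we see that $q_n(f_n)+\|f_n\|^2$ is bounded. Every subsequence thus has a further subsequence along which $f_n$ converges weakly to some $f$. For $g\in\D_0$, \eqref{eq:lsc} with $g_n=g$ gives $J_n(g)\to J(g)$. Therefore
\[
J(f)\le\liminf J_n(f_n)\le\limsup J_n(f_n)\le\inf_{\D_0}J=\min_\D J.
\]
Hence $f=f_{x,\alpha}$ and $J_n(f_n)\to J(f)$. The linear terms converge by \eqref{eq:lsc}, so $q_n(f_n)+\alpha_n\|f_n\|^2\to q(f)+\alpha\|f\|^2$. The lower limit of each summand is at least the corresponding summand on the right, so both converge. Weak convergence and convergence of the norms give $\|f_n-f\|\to0$. The last assertion follows from the same argument with the linear term $-2\langle x,f\rangle$.
\end{proof}

\begin{theorem}\label{th:cons}
Let $X_1,X_2,\dots$ be a stationary ergodic sequence in $\HH$ with an arbitrary marginal law $P$. With probability one, for all compact sets $C\subset\HH$ and $A\subset(0,\infty)$,
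\[
\sup_{x\in C,\ \alpha\in A}\big|\widehat M_{\alpha,n}(x,\bar X)-M_\alpha(x,P)\big|\to0.
\]
On the same event, $(\widehat\K+\alpha\I)^{-1}(\bar X-x)\to f_{x,\alpha}$ and $(\widehat\K+\alpha\I)^{-1}x\to\mathcal R_\alpha x$ for all $x$ and $\alpha$.
\end{theorem}

\begin{proof}
Take $\D_0$ countable. Apply Birkhoff's theorem to $\langle\cdot,g\rangle$ and $\langle\cdot,g\rangle^2$ for $g\in\D_0$, and to a countable convergence-determining family of bounded continuous functions. Outside one null set, the empirical distributions then satisfy the hypotheses of Proposition \ref{pr:cont}. So $M_{\alpha_n}(x_n,P_n)\to M_\alpha(x,P)$ whenever $(x_n,\alpha_n)\to(x,\alpha)$, also along subsequences. The limit is continuous in $(x,\alpha)$, by the same proposition with $P_n=P$. This gives uniformity on compact sets.
\end{proof}

\begin{remark}\rm
The null set does not depend on $x$ or $\alpha$. So $x$ may be a random trajectory, and $\alpha$ may be chosen from the data within a compact range. Compact sets cannot be replaced by balls. Let $X=\pm2^{j/2}e_j$, each with probability $2^{-j-1}$, where $(e_j)_{j\ge1}$ is an orthonormal basis. Then $\K=\I$ and $M_\alpha(x,P)=\|x\|/(1+\alpha)$. But for unit vectors $x_n$ orthogonal to the sample, $\widehat M_{\alpha,n}(x_n,\bar X)=\widehat M_{\alpha,n}(0,\bar X)\to0$.
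\end{remark}

\section{Some properties of the sample distance to the mean}\label{sec:prop}

From now on the $X_i$ are independent copies of $X$, and $\alpha>0$ is fixed. The point $m$ in $T_n=n\widehat M_{\alpha,n}(\bar X,m)^2$ is any element of $\HH$, not assumed to be a mean. In all proofs we translate the data so that $m=0$. As in Berrendero et al.\ (2018), we assume that $q(f)>0$ for $f\ne0$. This loses nothing, because projecting onto $\{q=0\}^\perp$ leaves $T_n$ a.s.\ unchanged.

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, a prime for transposition, $\one=(1,\dots,1)'\in\R^n$, and $\psi(t)=t^2/(t+\alpha)^2$. For a function $\zeta$ on $\HH$ we put
\[
[\zeta]=n^{-1/2}(\zeta(X_1),\dots,\zeta(X_n))'.
\]
Let $L_0^2$ be the space of centred functions in $L^2(P)$. For $\zeta,\eta\in L^2(P)$ we have $[\zeta]'[\eta]\to\int\zeta\eta\,dP$ and $|[\zeta]|_\infty\to0$ a.s. For $\zeta\in L_0^2$, the central limit theorem applies to $\one'[\zeta]$.

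\subsection{Directions of infinite variance}

In this subsection $U\in\R^d$ is a bounded linear image of $X$ such that $\E(g'U)^2=\infty$ for all $g\ne0$. Let $\bU$ be the $n\times d$ matrix with rows $U_i'$, and let $\bP$ be the orthogonal projection onto its column space. Put
\[
H_n=|\bP\one|^2=\sup_{g:\,\bU g\ne0}\frac{(\one'\bU g)^2}{|\bU g|^2},\qquad
\ell_n=\max_i\bP_{ii},\qquad\kappa_n=\lambda_{\min}(\bU'\bU/n).
\]
When $\kappa_n>0$, let $\bQ=\bU(\bU'\bU)^{-1/2}$, so that $\bP=\bQ\bQ'$. Hotelling's statistic for the hypothesis $\E U=0$ is $(n-1)H_n/(n-H_n)$.

We write $U\in{\rm GDAN}$, the generalized domain of attraction of the normal law, if some deterministic affine transformations of $U_1+\dots+U_n$ converge in law to $N(0,I_d)$. This implies $\E|U|<\infty$. We shall use the following known result.

\begin{theoremA}[Wang and Zhou, 2026; the last assertion is from Maller, 1993]
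Let $U$ be a random vector in $\R^d$ not concentrated on an affine hyperplane. Then $H_n\std\chi_d^2$ if and only if $U\in{\rm GDAN}$ and $\E U=0$. In that case $\ell_n\to0$ in probability.
\end{theoremA}

Part (c) of the next lemma follows the moment method of Gin\'e et al.\ (1997); see Gin\'e and G\"otze (2004) and Wang and Zhou (2026) for multivariate versions. We give a proof because we need a constant that is free of $d$.

\begin{lemma}\label{le:hot}
\begin{enumerate}
\item[(a)] $\kappa_n\to\infty$ a.s., and $\bQ'[\zeta]\to0$ a.s.\ for every $\zeta\in L^2(P)$.
\item[(b)] If $H_n$ is tight, it is asymptotically independent of $(\one'[\zeta_1],\dots,\one'[\zeta_k])$ for any $\zeta_1,\dots,\zeta_k\in L_0^2$.
\item[(c)] If $H_n$ is tight, it is uniformly integrable and $\liminf\E H_n\ge d$. If, in addition, $L\ge1$ and $\PP(H_n>L)\le1/16$ for all large $n$, then $d\le96L$.
\end{enumerate}
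\end{lemma}

\begin{proof}
(a) As $r\to\infty$, $\E(g'U)^21_{|U|\le r}$ increases to infinity, uniformly on the unit sphere by compactness. The strong law then gives $\kappa_n\to\infty$. Next,
\[
|\bQ'[\zeta]|\le r\kappa_n^{-1/2}\,\frac1n\sum_i|\zeta(X_i)|+\big|[\zeta1_{|U|>r}]\big|.
\]
Let $n\to\infty$ and then $r\to\infty$.

(b) Fix a large $r$. On the event $\|X\|\le r$, replace $U$ by $\E(U\mid\|X\|\le r)$. This adds to $\bU$ a matrix $\Delta$ with independent, bounded and centred rows. If $|\bU g|=1$, then $|g|\le(n\kappa_n)^{-1/2}$, so $|\Delta g|$ and $\one'\Delta g$ are $o_P(1)$ uniformly in such $g$. Hence $H_n$ changes by $o_P(1)$. The modified statistic is a function of the variables $X_i1_{\|X_i\|>r}$.

Given these variables, the observations in the ball are independent with the conditional law, and their proportion tends a.s.\ to $\PP(\|X\|\le r)$. Let $\zeta_j^r=(\zeta_j-\E(\zeta_j\mid\|X\|\le r))1_{\|X\|\le r}$. The conditional law of $(\one'[\zeta_j^r])_{j\le k}$ then converges to a fixed Gaussian law, which proves (b) for the $\zeta_j^r$. Finally, $\E(\one'[\zeta_j-\zeta_j^r])^2$ does not depend on $n$ and tends to zero as $r\to\infty$.

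(c) Suppose that $L\ge1$ and $\PP(H_l>L)\le1/16$ for $l\ge l_0$, with $H_0=0$. Assign the indices $1,\dots,n$ independently and uniformly to $k$ blocks. The vector $z=\bP\one$ satisfies $\sum z_i=\sum z_i^2=H_n$. Condition on a sample with $t=H_n/k>32L$. For a block $A$, the sum $\sum_Az_i$ has mean $t$ and variance at most $t$, and $\sum_Az_i^2$ has mean $t$. So, with probability at least $3/4$, we have $\sum_Az_i\ge t/2$ and $\sum_Az_i^2\le8t$. The statistic $H$ computed from that block is then at least $t/32>L$. By Markov's inequality, with probability at least $1/2$ this happens in at least half of the blocks. On the other hand, the blocks are independent given the assignment. As $2^k16^{-k/2}=2^{-k}$, we obtain
\[
\PP(H_n>32Lk)\le2^{1-k}+2\PP(\text{some block has fewer than $l_0$ elements}).
\]
Tightness allows $l_0=0$ for a large enough $L$. This gives exponential tails uniformly in $n$, and hence uniform integrability. For the $L$ in the statement, the last term vanishes as $n\to\infty$ for each $k$. So $\limsup\E H_n\le32L(1+\sum_{k\ge1}2^{1-k})=96L$.

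For the lower bound, write $\E H_n=\E\,{\rm rank}(\bU)+n(n-1)\E\bP_{12}$. Since $d$ copies of $U$ are linearly independent with positive probability, $S=\sum_{i=3}^nU_iU_i'$ is singular with exponentially small probability. When it is not singular, put $x_i=S^{-1/2}U_i$. The matrix inversion lemma and a geometric series give
\[
\bP_{12}=\frac{x_1'x_2}{(1+|x_1|^2)(1+|x_2|^2)-(x_1'x_2)^2}=\langle\Phi(x_1),\Phi(x_2)\rangle,\qquad
\Phi(x)=\Big(\frac{x^{\otimes(2k+1)}}{(1+|x|^2)^{k+1}}\Big)_{k\ge0},
\]
where $\|\Phi(x)\|^2\le1/2$. Given $S$, the vectors $x_1,x_2$ are i.i.d., so $\E(\bP_{12}\mid S)=\|\E(\Phi(x_1)\mid S)\|^2\ge0$. Thus $\liminf\E H_n\ge d$.
\end{proof}

\subsection{An equation for the scores}

Put $f_n=(\widehat\K+\alpha\I)^{-1}\bar X$ and $\tau_n=\langle f_n,\bar X\rangle$, and let $y\in\R^n$ have entries $y_i=\langle f_n,X_i-\bar X\rangle$. Then
\begin{equation}\label{eq:y}
T_n=|y|^2,\qquad\one'y=0,\qquad\alpha f_n=\bar X-\widehat\K f_n=\frac1n\sum_i(1-y_i)X_i.
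\end{equation}
Let $\bG=(\langle X_i,X_l\rangle/n)_{i,l}$ be the Gram matrix. Taking inner products with each $X_i$ gives
\begin{equation}\label{eq:G}
\bG(\one-y)=\alpha y+\alpha\tau_n\one.
\end{equation}
Let $\cS$ be the space of functions in $L_0^2$ that vanish outside some ball. For $h\in\cS$ define $g_h=\E(h(X)X)\in\HH$ and the function $\Gamma h=\langle\cdot,g_h\rangle$. No moment is needed for this. The following identity replaces the central limit theorem in $\HH$.

\begin{lemma}\label{le:test}
If $T_n$ is tight, then $\mu=0$ on $\D$, $\tau_n\to0$ a.s., and
\begin{equation}\label{eq:test}
(\one-y)'[\Gamma h]=\alpha\,y'[h]+o_P(1)\qquad\text{for every }h\in\cS.
\end{equation}
\end{lemma}

\begin{proof}
By Theorem \ref{th:cons}, $T_n/n\to q(f_{0,\alpha})$ and $f_n\to f_{0,\alpha}$ a.s. Tightness forces $q(f_{0,\alpha})=0$, so $f_{0,\alpha}=0$. The first order condition for \eqref{eq:J} then says that $\mu=0$. Also $\tau_n=T_n/n+\alpha\|f_n\|^2\to0$. Now
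\[
y'[h]=\sqrt n\langle f_n,g_h\rangle+\Big\langle f_n,\frac1{\sqrt n}\sum_i(h(X_i)X_i-g_h)\Big\rangle-\tau_n\one'[h].
\]
The last two terms are $o_P(1)$, because $h(X)X$ and $h(X)$ are square integrable. By \eqref{eq:y}, $\alpha\sqrt n\langle f_n,g_h\rangle=(\one-y)'[\Gamma h]$.
\end{proof}

The natural weights for the limit of $T_n$ are the eigenvalues of $\mathcal B=(\I-\alpha\mathcal R_\alpha)^2$. This operator equals $\psi(\K)$ on $\HH_0$ and the identity on $\HH_\infty$. Thus $\tr\mathcal B<\infty$ if and only if
\begin{equation}\tag{HS}
d:=\dim\HH_\infty<\infty\quad\text{and}\quad\K\text{ is a Hilbert--Schmidt operator on }\HH_0.
\end{equation}

\begin{proposition}\label{pr:HS}
If $T_n$ is tight, then {\rm(HS)} holds.
\end{proposition}

\begin{proof}
Choose an integer $L\ge2$ with $\sup_n\PP(T_n>L-1)<1/16$, and put $p=96L$. We first show that $\cS_0=\{h\in\cS:g_h\in\D\}$ has codimension at most $p$ in $\cS$. Let $h_1,\dots,h_l$ be linearly independent modulo $\cS_0$. Lemma \ref{le:hot} applies to $U=(\Gamma h_1(X),\dots,\Gamma h_l(X))'$. By \eqref{eq:test}, $\bU'(\one-y)=O_P(\sqrt n)$. Since $\kappa_n\to\infty$, we get $\bQ'(\one-y)=o_P(1)$, and so $H_n\le T_n+o_P(1)$. Lemma \ref{le:hot}(c) gives $l\le p$.

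Next fix $r$ with $\pi_r=\PP(\|X\|\le r)\ge1/2$. Let $m_r$ and $\K_r$ be the mean and covariance of $X$ given $\|X\|\le r$. Let $(\lambda_j^r,e_j^r)$ be the eigenpairs of $\K_r$ with $\lambda_j^r>0$, in decreasing order. The functions
\[
h_j^r(x)=(\pi_r\lambda_j^r)^{-1/2}\langle x-m_r,e_j^r\rangle1_{\|x\|\le r}
\]
belong to $\cS$ and are orthonormal, and $g_{h_j^r}=(\pi_r\lambda_j^r)^{1/2}e_j^r$. On their span $\mathcal E_j={\rm span}(h_1^r,\dots,h_j^r)$ we therefore have
\[
\int h\,\Gamma h\,dP=\|g_h\|^2\ge\tfrac12\lambda_j^r\int h^2dP.
\]
Take any $k$ with $\lambda_{k+p}^r>0$. As $\dim(\mathcal E_{j+p}\cap\cS_0)\ge j$, the min--max principle shows that the singular values of $\Gamma:\mathcal E_{k+p}\cap\cS_0\to L_0^2$ satisfy $s_j\ge\lambda_{j+p}^r/2$ for $j\le k$. Choose orthonormal systems $(\phi_j)$ and $(\zeta_j)$ with $\Gamma\phi_j=s_j\zeta_j$. By \eqref{eq:test},
\[
\frac{s_j}{s_j+\alpha}\one'[\zeta_j]=\frac{s_j}{s_j+\alpha}y'[\zeta_j]+\frac\alpha{s_j+\alpha}y'[\phi_j]+o_P(1).
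\]
Each of the systems $([\zeta_j])$ and $([\phi_j])$ is asymptotically orthonormal. Squaring and summing, we get
\[
\sum_{j\le k}\psi(s_j)(\one'[\zeta_j])^2\le2T_n+o_P(1).
\]
The left side converges in law to $S=\sum_{j\le k}\psi(s_j)Y_j$, so $\PP(S>2L)\le1/16$. Since $\E S^2\le3(\E S)^2$, the Paley--Zygmund inequality gives $\PP(S>\E S/2)\ge1/12$. Hence $\E S\le4L$. Using $\psi\le1$ and $\psi(t)\le4\psi(t/2)$, we conclude that $\tr\psi(\K_r)\le p+16L$.

Finally, Proposition \ref{pr:cont} applies to the conditional laws as $r\to\infty$. So $\I-\alpha(\K_r+\alpha\I)^{-1}$ converges strongly to $\I-\alpha\mathcal R_\alpha$. Fatou's lemma, applied to the squared Hilbert--Schmidt norms, gives $\tr\mathcal B\le p+16L$.
\end{proof}

\subsection{Two expansions}

Assume (HS). Then $\D=\HH_0$, and we write $X=U+V$ with $U\in\HH_\infty\cong\R^d$ and $V\in\HH_0$. Let $(\lambda_j,e_j)$ be the eigenpairs of $\K$ in decreasing order, and put
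\[
b_j=\frac{\lambda_j}{\lambda_j+\alpha},\qquad W=\chi_d^2+\sum_jb_j^2Y_j,
\]
with independent terms. This is the weighted chi-square variable whose weights are the eigenvalues of $\mathcal B$. The symbols $\bU,\bQ,\bP,H_n,\ell_n,\kappa_n$ now refer to this $U$, and terms containing them are omitted if $d=0$. Sums over $j$ stop at $\dim\HH_0$ if that is finite.

In the rest of this subsection $\mu=0$ on $\HH_0$. The functions $\xi_j=\lambda_j^{-1/2}\langle\cdot,e_j\rangle$ are then orthonormal in $L_0^2$. Put
\[
v_j=[\xi_j],\qquad Z_j=\one'v_j,\qquad y^k=\bP\one+\sum_{j\le k}b_jZ_jv_j,\qquad a_i=\frac{\|V_i\|^2}n,\qquad\bD={\rm diag}(a_i).
\]
By Lemma \ref{le:hot}(a),
\begin{equation}\label{eq:orth}
\text{the columns of $\bQ$ and the vectors $n^{-1/2}\one,v_1,\dots,v_k$ are asymptotically orthonormal.}
\end{equation}
The symbol $o_P$ refers to $n\to\infty$ with $k$ fixed. We call an array $R_{n,k}$ \emph{negligible} if $\lim_k\limsup_n\PP(|R_{n,k}|>\epsilon)=0$ for every $\epsilon>0$.

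\begin{lemma}\label{le:gram}
For $k\ge0$ we have
\begin{equation}\label{eq:gram}
\bG=n^{-1}\bU\bU'+\sum_{j\le k}\lambda_jv_jv_j'+\bD+\bE_k,
\end{equation}
where $\|\bE_k\|_{HS}+|\bE_k\one|$ is $O_P(1)$ for each $k$ and is negligible.
\end{lemma}

\begin{proof}
The diagonal of $\bE_k$ is minus that of $\sum_{j\le k}\lambda_jv_jv_j'$. Its Euclidean norm is at most $\sum_{j\le k}\lambda_j|v_j||v_j|_\infty\to0$. The off-diagonal part $\mathbf O$ has entries $\langle V_i^{>k},V_l\rangle/n$, where $V_i^{>k}$ is the projection of $V_i$ on the closed span of the $e_j$, $j>k$. Given $V_i$, the off-diagonal entries of row $i$ are independent and centred, with variance $q(V_i^{>k})/n^2$. Moreover $\E q(V_i^{>k})=\sum_{j>k}\lambda_j^2$. So $\E\|\mathbf O\|_{HS}^2=\E|\mathbf O\one|^2\le\sum_{j>k}\lambda_j^2$.
\end{proof}

The first expansion needs no condition on the tails.

\begin{lemma}\label{le:pyth}
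If $T_n$ is tight, then so is $H_n$, and for every $k$
\begin{equation}\label{eq:pyth}
T_n=H_n+\sum_{j\le k}b_j^2Z_j^2+|y-y^k|^2+o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
The pairs $(h,\E(h(X)U))$, $h\in\cS$, are dense in $L_0^2\times\HH_\infty$. Indeed, let $(\zeta,g)$ be orthogonal to all of them. Then $\zeta(X)+\langle g,U\rangle$ is a.s.\ constant on every ball, and hence a.s.\ constant. So $g\in\D\cap\HH_\infty=\{0\}$, and then $\zeta=0$. In particular, there are $h_1,\dots,h_d\in\cS$ such that the $\E(h_l(X)U)$ are the coordinate vectors of $\HH_\infty$. By subtracting small combinations of these, we also see that $\{h\in\cS:\E(h(X)U)=0\}$ is dense in $L_0^2$.

We have $\Gamma h=\langle\cdot,\E(h(X)U)\rangle+\Gamma_0h$, where $\Gamma_0h=\sum_j\lambda_j(\int h\xi_j\,dP)\xi_j$ defines a bounded operator on $L_0^2$. Applying \eqref{eq:test} to $h_1,\dots,h_d$ gives $\bU'(\one-y)=O_P(\sqrt n)$. Hence $\bQ'y=\bQ'\one+o_P(1)$, and $H_n$ is tight.

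Now apply \eqref{eq:test} to an $h$ with $\E(h(X)U)=0$ and $\|h-\xi_j\|_{L^2(P)}\le\epsilon$. Since $\Gamma_0\xi_j=\lambda_j\xi_j$, we get
\[
|\lambda_jZ_j-(\lambda_j+\alpha)v_j'y|\le|\one'[\Gamma_0(h-\xi_j)]|+(\lambda_1+\alpha)\epsilon|y|+o_P(1).
\]
The first term on the right has second moment at most $\lambda_1^2\epsilon^2$. As $\epsilon$ is arbitrary, $v_j'y=b_jZ_j+o_P(1)$. By this and \eqref{eq:orth}, both $y'y^k$ and $|y^k|^2$ equal $H_n+\sum_{j\le k}b_j^2Z_j^2+o_P(1)$. Expanding $|y-y^k|^2$ gives \eqref{eq:pyth}.
\end{proof}

The second expansion identifies the contribution of the largest observations. Put $F_n(x)=n\PP(\|V\|^2>nx)$.

\begin{proposition}\label{pr:lap}
Assume {\rm(HS)} and $\E X=m=0$. Assume also that $d=0$ or $U\in{\rm GDAN}$, and that $C=\sup_tt^2\PP(\|V\|>t)<\infty$. Then $T_n$ is tight and, for every $s>0$,
\begin{equation}\label{eq:lap}
\E e^{-sT_n}=\E e^{-sW}\exp\Big(-s\int_0^\infty\psi'(x)e^{-s\psi(x)}F_n(x)\,dx\Big)+o(1).
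\end{equation}
\end{proposition}

\begin{proof}
By Theorem A, $H_n\std\chi_d^2$ and $\ell_n=o_P(1)$. Since $F_n(x)\le C/x$, for every $\epsilon>0$ we have
\begin{equation}\label{eq:sparse}
\E\#\{i:a_i>\epsilon\}\le C/\epsilon,\qquad\E\sum_ia_i^21_{a_i\le\epsilon}\le\int_0^\epsilon2xF_n(x)\,dx\le2C\epsilon.
\end{equation}
Taking $\epsilon$ large shows that $|a|=O_P(1)$. Let $u_i=a_i/(a_i+\alpha)$, so that $\bD(\one-u)=\alpha u$ and $u_i\le\min(1,a_i/\alpha)$. Taking $\epsilon$ small in \eqref{eq:sparse} shows that $w'u=o_P(1)$ for any random vectors with $|w|=O_P(1)$ and $|w|_\infty=o_P(1)$. This applies to all the vectors in \eqref{eq:orth}.

\emph{Step 1: $y$ is close to $y^k+u$.} By the previous remarks, $\bQ'(\one-y^k-u)$ and $n^{-1/2}\one'(y^k+u)$ are $o_P(1)$. By \eqref{eq:orth}, we can add to $y^k+u$ a vector of norm $o_P(1)$, in the span of $\one$ and the columns of $\bQ$, to obtain a vector $z$ with $\bU'(\one-z)=0$ and $\one'z=0$. It satisfies
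\begin{equation}\label{eq:z}
|z|^2=H_n+\sum_{j\le k}b_j^2Z_j^2+\sum_i\psi(a_i)+o_P(1).
\end{equation}
The first three terms are bounded in probability uniformly in $k$, because $\E Z_j^2=1$. Furthermore,
\[
\lambda_jv_j'(\one-z)=\alpha b_jZ_j+o_P(1),\qquad|\bD(\one-z)-\alpha u|\le|a|\,|z-u|_\infty=o_P(1).
\]
So Lemma \ref{le:gram} gives $\bG(\one-z)=\alpha z-\alpha\bP\one+\rho$, with $|\rho|$ negligible. Put $\delta=y-z$ and subtract \eqref{eq:G}:
\[
\bG\delta+\alpha\delta=\rho-\alpha\bP\one-\alpha\tau_n\one.
\]
Now $\one'\delta=0$ and $\delta'\bG\delta\ge n^{-1}|\bU'\delta|^2\ge\kappa_n|\bP\delta|^2$. Therefore
\[
\alpha|\delta|^2\le|\rho||\delta|+\alpha\sqrt{H_n}\,|\bP\delta|-\kappa_n|\bP\delta|^2\le|\rho||\delta|+\frac{\alpha^2H_n}{4\kappa_n}.
\]
Thus $|\delta|$ is negligible, and so is $T_n-|z|^2$. In particular, $T_n$ is tight.

\emph{Step 2: independence.} By Lemma \ref{le:hot}(b), $\Theta_n=(H_n,Z_1,\dots,Z_k)$ converges in law to a $\chi_d^2$ variable and $k$ standard normal variables, all independent. We show that $\Theta_n$ is asymptotically independent of $\sum_i\psi(a_i)$. By \eqref{eq:sparse}, it suffices to treat the sum over $I=\{i:a_i>\epsilon\}$ for a fixed $\epsilon$.

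Fix an integer $l$. On the event $\#I\le l$, recompute $\Theta_n$ from the first $n-l$ observations with index outside $I$. Deleting $l$ coordinates from a unit vector in the column space of $\bU$ changes its sum by at most $l\sqrt{\ell_n}$ and its squared norm by at most $l\ell_n$. Also $|v_j|_\infty\to0$. So $\Theta_n$ changes by $o_P(1)$. On this event, the conditional law of the recomputed vector given $I$ and $(X_i)_{i\in I}$ does not depend on them, since it is a function of $n-l$ independent draws from the law of $X$ given $\|V\|^2\le n\epsilon$. As $\PP(\#I>l)\le C/(\epsilon l)$, letting $l\to\infty$ proves the claim.

Finally, $\E\exp(-s\sum_i\psi(a_i))=\big(1-\frac sn\int_0^\infty\psi'e^{-s\psi}F_n\,dx\big)^n$, and the integral is at most $C\int_0^\infty\psi'(x)x^{-1}dx=C/\alpha$. Letting $k\to\infty$ in \eqref{eq:z} gives \eqref{eq:lap}.
\end{proof}

\section{Exact conditions for the asymptotic distribution}\label{sec:lim}

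We need one elementary fact on sums of non-negative variables.

\begin{lemma}\label{le:scalar}
Let $\eta_i\ge0$ be i.i.d.\ and $A_n=\sum_{i\le n}\eta_i$. If $\max_{i\le n}\eta_i/(n^2+A_n)\to0$ in probability, then $A_n/n^2\to0$ in probability.
\end{lemma}

\begin{proof}
Let $\tilde A_n=A_{2n}-A_n$. Exchanging $\eta_i$ and $\eta_{n+i}$ at random, independently for each $i$, shows that
\[
\E\frac{(A_n-\tilde A_n)^2}{(2n^2+A_{2n})^2}=\E\frac{\sum_{i\le n}(\eta_i-\eta_{n+i})^2}{(2n^2+A_{2n})^2}\le\E\frac{\max_{i\le2n}\eta_i}{2n^2+A_{2n}}\to0.
\]
So the ratio of the i.i.d.\ variables $B_n=1+A_n/n^2$ and $\tilde B_n=1+\tilde A_n/n^2$ tends to one in probability. Let $r_n\ge1$ be a median of $B_n$. The symmetrization inequality, applied to the logarithms, gives $B_n/r_n\to1$ in probability. Since $B_{2n}=(B_n+\tilde B_n+2)/4$, we get $r_{2n}=(1+o(1))(r_n+1)/2$. Hence $r_{2^j}\to1$. This proves the claim along powers of two, and the monotonicity of $A_n$ extends it to all $n$.
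\end{proof}

\begin{theorem}\label{th:iff}
Let $X$ be any random element of $\HH$ with $q(f)>0$ for $f\ne0$, and let $m\in\HH$ and $\alpha>0$. If {\rm(HS)} fails, then $T_n=n\widehat M_{\alpha,n}(\bar X,m)^2$ is not tight. If {\rm(HS)} holds, then
\[
T_n\std W=\chi_d^2+\sum_j\frac{\lambda_j^2}{(\lambda_j+\alpha)^2}Y_j
\]
if and only if the following three conditions hold:
\begin{enumerate}
\item[(i)] $\E\|X\|<\infty$ and $\E X=m$;
\item[(ii)] $d=0$ or $U\in{\rm GDAN}$;
\item[(iii)] $t^2\PP(\|V\|>t)\to0$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion is Proposition \ref{pr:HS}. Under (i)--(iii) we have $F_n(x)\to0$ and $F_n(x)\le C/x$, so \eqref{eq:lap} and dominated convergence give $T_n\std W$. Conversely, suppose that $T_n\std W$. By Lemma \ref{le:test}, $\mu=0$ on $\HH_0$.

\emph{Step 1: the component $U$.} By Lemma \ref{le:pyth}, $H_n$ is tight. Let $(T,H,N_1,N_2,\dots)$ be a subsequential limit in law of $(T_n,H_n,Z_1,Z_2,\dots)$. The $N_j$ are independent standard normal variables. By Lemma \ref{le:hot}, $H$ is independent of them and $\E H\ge d$. By \eqref{eq:pyth},
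\[
T\ge H+\sum_jb_j^2N_j^2\quad\text{a.s.}
\]
But $\E T=\E W=d+\sum_jb_j^2$, so equality holds a.s. Dividing Laplace transforms, we find that $H$ is $\chi_d^2$. As the subsequence was arbitrary,
\[
H_n\std\chi_d^2,\qquad|y-y^k|^2\std\sum_{j>k}b_j^2Y_j.
\]
Theorem A now gives (ii), $\E U=0$ and $\ell_n=o_P(1)$. Hence $|y^k|_\infty=o_P(1)$ for each $k$. As $|y-y^k|$ is negligible, it follows that $|y|_\infty=o_P(1)$.

\emph{Step 2: the component $V$.} By \eqref{eq:G} and \eqref{eq:gram},
\begin{equation}\label{eq:diag}
\bD(\one-y)=w+\alpha\tau_n\one-n^{-1}\bU\bU'(\one-y),\qquad
w=\alpha y-\Big(\sum_{j\le k}\lambda_jv_jv_j'+\bE_k\Big)(\one-y).
\end{equation}
The vector $w$ does not depend on $k$. Lemma \ref{le:gram} with $k=0$ and the tightness of $T_n$ give $|w|=O_P(1)$. By Step 1, $|w|_\infty\le|\bE_k\one|+\|\bE_k\|_{HS}|y|+o_P(1)$ for every $k$, so $|w|_\infty=o_P(1)$.

By \eqref{eq:orth} and $\ell_n=o_P(1)$, all vectors $z$ in the span of $\one$ and the columns of $\bU$ satisfy $|z|_\infty\le o_P(1)|z|$, with a common factor $o_P(1)$. We apply this to $z=\bD(\one-y)-w$ and use $|y|_\infty=o_P(1)$. The result is
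\[
|a|_\infty\le o_P(1)\,(1+|a|).
\]
After squaring, this is the hypothesis of Lemma \ref{le:scalar} for $\eta_i=\|V_i\|^4$. Hence $|a|=o_P(1)$. In particular $\PP(\|V\|^2\le n)^n\to1$, so $n\PP(\|V\|^2>n)\to0$, which is (iii). It follows that $\E\|V\|<\infty$, and $\E V=0$ because $\mu=0$ on $\HH_0$. Together with $\E U=0$, this gives (i).
\end{proof}

None of the conditions involves $\alpha$, so the limit holds for one value of $\alpha$ if and only if it holds for all. If $\E\|X\|^2<\infty$ and $m=\E X$, they are all satisfied with $d=0$, and we recover \eqref{eq:old2}.

The next result shows what happens when (iii) fails. Let $\theta_1<\theta_2<\dots$ be the points of a unit rate Poisson process on $(0,\infty)$, independent of $W$.

\begin{theorem}\label{th:all}
\begin{enumerate}
\item[(a)] Assume {\rm(HS)}, (i), (ii) and $t^2\PP(\|V\|>t)\to c\in[0,\infty)$. Then
\begin{equation}\label{eq:poisson}
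T_n\std W+\sum_{l\ge1}\Big(\frac c{c+\alpha\theta_l}\Big)^2.
\end{equation}
\item[(b)] Suppose that $0<{\rm Var}\langle X,f\rangle<\infty$ for all $f\ne0$. Then $T_n$ is tight if and only if $\K$ is Hilbert--Schmidt, $\sup_tt^2\PP(\|X\|>t)<\infty$ and $\E X=m$. It converges in law if and only if, in addition, $t^2\PP(\|X\|>t)$ has a limit. So the laws \eqref{eq:poisson}, with $d=0$, are the only possible limits.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Here $F_n(x)\to c/x$, which is the expected number of points $c/\theta_l$ above $x$. By dominated convergence and Campbell's formula, the exponential factor in \eqref{eq:lap} tends to the Laplace transform of $\sum_l\psi(c/\theta_l)$.

(b) Now $d=0$ and $V=X$. The conditions are sufficient by Proposition \ref{pr:lap} and part (a).

Suppose that $T_n$ is tight. By Proposition \ref{pr:HS} and Lemma \ref{le:test}, $\K$ is Hilbert--Schmidt, $\mu=0$ and $\tau_n\to0$. Identity \eqref{eq:diag} reads $a_i(1-y_i)=w_i+\alpha\tau_n$, with $|w|=O_P(1)$. When $\alpha\tau_n\le1/4$, each index with $a_i>1$ has $y_i>1/2$ or $w_i>1/4$. On that event,
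\[
\#\{i:a_i>1\}\le4|y|^2+16|w|^2.
\]
A tight sequence of binomial variables has bounded means, so $n\PP(\|X\|^2>n)$ is bounded. This is the stated tail bound. It implies $\E\|X\|<\infty$, and then $\E X=0$.

Suppose finally that $T_n$ converges in law. The $F_n$ are non-increasing and bounded by $C/x$. By Helly's theorem, every subsequence has a further subsequence converging pointwise to some $F$. By \eqref{eq:lap}, the integral $\int_0^1e^{-sv}F(\psi^{-1}(v))\,dv$ is the same for all such $F$, for every $s>0$. So these monotone limits agree a.e., and $F_n(x)$ converges at any continuity point $x$ of one of them. By monotonicity, $t\PP(\|X\|^2>t)\to xF(x)$.
\end{proof}

We do not classify the limits other than \eqref{eq:poisson} that may occur when $d>0$ and $U\notin{\rm GDAN}$. Theorem \ref{th:iff} shows that none of them is the law of $W$.

\section{Statistical applications}\label{sec:appl}

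\subsection{Confidence regions for the mean}

To use Theorem \ref{th:iff} one does not need to know $d$ or the splitting $X=U+V$. Let $\hat\lambda_j$ be the eigenvalues of $\widehat\K$. Let $\widehat G_n$ be the distribution function of $\sum_j\psi(\hat\lambda_j)Y_j$ given the data, with the $Y_j$ independent of the data.

\begin{corollary}
Under {\rm(HS)} and (i)--(iii), for every $\gamma\in(0,1)$ the region
\[
\big\{x\in\HH:\ \widehat G_n\big(n\widehat M_{\alpha,n}(\bar X,x)^2\big)\le\gamma\big\}
\]
contains $\E X$ with probability tending to $\gamma$.
\end{corollary}

\begin{proof}
Let $\mathbf C=I_n-\one\one'/n$. The nonzero $\hat\lambda_j$ are the nonzero eigenvalues of $\mathbf C\bG\mathbf C$. Those of $\mathbf C(\bG-\bD-\bE_k)\mathbf C$ are the nonzero sample eigenvalues of the data projected on $\HH_\infty\oplus{\rm span}(e_1,\dots,e_k)$. Apply the last assertion of Theorem \ref{th:cons} in this finite-dimensional space. It shows that the images of the latter eigenvalues under $t\mapsto t/(t+\alpha)$ converge to $(1,\dots,1,b_1,\dots,b_k)$, with $d$ ones.

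This map is Lipschitz. Also, $\|\bD\|_{HS}=|a|=o_P(1)$ by the proof of Theorem \ref{th:iff}, and $\|\bE_k\|_{HS}$ is negligible. By the Hoffman--Wielandt inequality, $(\hat\lambda_j/(\hat\lambda_j+\alpha))_j$ converges in probability in $\ell^2$ to $(1,\dots,1,b_1,b_2,\dots)$. The squares therefore converge in $\ell^1$. As the law of $W$ is continuous, $\widehat G_n$ converges uniformly in probability to its distribution function. So $\widehat G_n(T_n)$ is asymptotically uniform on $(0,1)$.
\end{proof}

\subsection{Examples}

\noindent\textit{One covariance, three behaviours}

Let $(e_j)_{j\ge1}$ be the trigonometric basis of $L^2[0,1]$ and $(p_j)$ a sequence of positive probabilities with sum one. Let $X=\pm(jp_j)^{-1/2}e_j$, each with probability $p_j/2$, and take $m=0$. For every choice of $(p_j)$ we have $d=0$ and $\lambda_j=1/j$. So (HS) holds, but $\E\|X\|^2=\infty$. The central limit theorem fails, because $n\|\bar X\|^2=\sum_jZ_j^2/j\to\infty$ in probability. Theorem \ref{th:cons} applies in all cases, with the same limit. The behaviour of $T_n$, however, depends on $(p_j)$.
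\begin{itemize}
\item If $p_j=2^{-j}$, then $t^2\PP(\|X\|>t)=O(1/\log t)$. So \eqref{eq:old2} holds, with limit $\sum_j(1+\alpha j)^{-2}Y_j$.
\item If $p_j=1/(j(j+1))$, then $t^2\PP(\|X\|>t)\to1$. The limit has the additional term $\sum_l(1+\alpha\theta_l)^{-2}$, whose mean is $1/\alpha$.
\item If $p_j$ is proportional to $1/(j\log^2(j+1))$, then $\PP(\|X\|>t)$ is of order $1/t$, and $T_n$ is not tight.
\end{itemize}

\noindent\textit{Brownian motion with a heavy-tailed level}

Let $X(t)=\eta+B(t)$ on $[0,1]$, where $B$ is a standard Brownian motion and $\eta$ is an independent symmetric variable of infinite variance, and take $m=0$. Then $\HH_\infty$ consists of the constants, $V=B-\int_0^1B$ and $\lambda_j=(\pi j)^{-2}$. If $\eta$ has Student's law with two degrees of freedom, then (i)--(iii) hold and
\[
T_n\std\sum_{j\ge0}(1+\alpha\pi^2j^2)^{-2}Y_j.
\]
Here $t^2\PP(\|X\|>t)\to1$, as in the second case above, but there is no Poisson term. This is why (iii) concerns $V$ and not $X$. If $\eta$ is Cauchy, the estimator is still consistent by Theorem \ref{th:cons}, although $X$ has no mean, and the displayed limit fails by Theorem \ref{th:iff}.

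\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Berrendero, J.R., Bueno-Larraz, B. and Cuevas, A. (2018). On Mahalanobis distance in functional settings. arXiv:1803.06550.
\item Gin\'e, E. and G\"otze, F. (2004). On standard normal convergence of the multivariate Student $t$-statistic for symmetric random vectors. \textit{Electron. Commun. Probab.} 9, 162--171.
\item Gin\'e, E., G\"otze, F. and Mason, D.M. (1997). When is the Student $t$-statistic asymptotically standard normal? \textit{Ann. Probab.} 25, 1514--1531.
\item Kato, T. (1980). \textit{Perturbation Theory for Linear Operators}, 2nd ed. Springer.
\item King, A.J. and Wets, R.J.-B. (1991). Epi-consistency of convex stochastic programs. \textit{Stochastics Stochastics Rep.} 34, 83--92.
\item Koltchinskii, V. and Gin\'e, E. (2000). Random matrix approximation of spectra of integral operators. \textit{Bernoulli} 6, 113--167.
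\item Maller, R.A. (1993). Quadratic negligibility and the asymptotic normality of operator normed sums. \textit{J. Multivariate Anal.} 44, 191--219.
\item Mosco, U. (1994). Composite media and asymptotic Dirichlet forms. \textit{J. Funct. Anal.} 123, 368--421.
\item Pisier, G. and Zinn, J. (1978). On the limit theorems for random variables with values in the spaces $L_p$ ($2\le p<\infty$). \textit{Z. Wahrsch. Verw. Gebiete} 41, 289--304.
\item Sepanski, S.J. (1994). Asymptotics for multivariate $t$-statistic and Hotelling's $T^2$-statistic under infinite second moments via bootstrapping. \textit{J. Multivariate Anal.} 49, 41--54.
\item Vu, H.T.V., Maller, R.A. and Klass, M.J. (1996). On the studentisation of random vectors. \textit{J. Multivariate Anal.} 57, 142--155.
\item Wang, S. and Zhou, W. (2026). Hotelling's $T^2$ and the generalized domain of attraction of the normal law. arXiv:2611.14977.
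\item Zozoulenko, N., Cass, T. and Gonon, L. (2024). Infinite-dimensional Mahalanobis distance with applications to kernelized novelty detection. arXiv:2407.11873.
\end{list}

\end{document}
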